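# Dynamic Screening: Losing and Keeping the Convergence Rate of First-Order Algorithms for the Lasso and Group-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic screening deletes provably inactive atoms while a sparse regression solver is running. Bonnefoy, Emiya, Ralaivola and Gribonval proved that the solver still converges, and asked whether it keeps its convergence rate. We show that it need not, and we determine how much is lost. Call a screening step *uphill* if it increases the objective. For FISTA with $m$ uphill steps, the worst-case error of the best of $t$ iterates is of order $t^{-2/2^m}$, up to constants independent of $m$ and $t$: each uphill step halves the exponent. The upper bound holds for arbitrary screening tests. The lower bound holds for the Lasso with the dynamic SAFE and ST3 tests, and gives running times doubly exponential in the number of atoms. We then show that the loss is avoidable. Merging the screened atoms into a single atom preserves, for every test, the guarantees of ISTA, FISTA and Chambolle–Pock with unchanged constants. A variant of FISTA even has a bound that improves as the dictionary shrinks.

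## I. Introduction

This paper concerns the speed at which first-order algorithms solve

$$
\tilde x=\arg\min_{x\in\mathbb R^K}F(x),\qquad F(x)=\tfrac12\|Dx-y\|^2+\lambda\Omega(x),\qquad \Omega(x)=\sum_{g\in\mathcal G}w_g\|x_{[g]}\|. \tag{1}
$$

Here $y\in\mathbb R^N$, the columns $d_i$ of the dictionary $D\in\mathbb R^{N\times K}$ are called atoms, $\mathcal G$ is a partition of $\{1,\dots,K\}$, and $\lambda,w_g>0$. This is the Group-Lasso. Singleton groups with unit weights give the Lasso. As in [1], the solution is assumed unique. Put

$$\Delta(x)=F(x)-F(\tilde x),\qquad R=\|x_0-\tilde x\|,$$

where $x_0$ is the initial point. With step $1/L$, $L\ge\|D\|^2$, ISTA guarantees $\Delta(x_t)\le LR^2/(2t)$ and FISTA guarantees $\Delta(x_t)\le 2LR^2/(t+1)^2$ [2].

#### Screening Tests

A *screening test* flags some groups, and may flag $g$ only if $\tilde x_{[g]}=0$. The first tests, SAFE [3] and ST3 [4], were applied once, before the optimization. Smaller safe regions have since been built from primal-dual pairs: the Gap Safe sphere [5], [6], the Dynamic Sasvi dome [7] and the RYU ball [8].

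#### Dynamic Screening

Bonnefoy et al. [1] run a test at every iteration and delete the flagged atoms together with their current coefficients. Their Theorem 1 states that a convergent algorithm remains convergent. It gives no rate, and their discussion asks whether the rate of any first-order algorithm is preserved.

Later work addresses parts of this question. Deletion cannot increase the distance to $\tilde x$ [6], and this yields linear rates under strong convexity [9]. The identification times of [10] take the rate of the solver as an input. The accelerated method of [11] resets its momentum whenever atoms are deleted, and its iteration count is discussed on the premise that discarding inactive features cannot increase the objective. In [12], screening certificates enter the analysis but no coordinate is deleted. We know of no earlier lower bound on the slowdown caused by screening, and no proof of the FISTA bound under arbitrary tests.

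#### Illustration

Informally, the difficulty is that inactive atoms can carry large coefficients whose contributions to $Dx$ nearly cancel. Deleting some of them destroys the cancellation and creates a large residual. If this happens at iteration $s$, FISTA retains the resulting velocity for about $s$ further iterations. It can thus build a new cancelling combination, on other atoms, that is $s$ times larger. This combination decays slowly and sets the stage for the next deletion.

#### Contributions

Section II-A gives the quantitative form of [1, Theorem 1] for FISTA, with matching upper and lower bounds (Theorem 1). This answers the question of [1] in the negative, for the algorithm and tests proposed there. Section II-B identifies tests that are harmless. Section II-C modifies the general scheme so that rates are preserved for all tests (Theorem 3). Section II-D gives a turnkey instance with a better bound than unscreened FISTA (Theorem 4), and Section II-E its cost. Section III discusses limitations. The longer proofs are in the Appendix.

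## II. Convergence Rates under Dynamic Screening

*Notation and definitions.* Norms are Euclidean or spectral. The subscript $[\mathcal I]$ selects the coordinates or atoms in $\mathcal I$. Screened vectors are padded with zeros and viewed in $\mathbb R^K$. The FISTA parameters are

$$l_0=0,\qquad l_t=\tfrac12\Big(1+\sqrt{1+4l_{t-1}^2}\Big),\qquad \beta_t=(l_t-1)/l_{t+1}\in[0,1)\quad(t\ge1).$$

For $t\ge1$ they satisfy $l_t^2-l_t=l_{t-1}^2$, $l_t-l_{t-1}\ge\frac12$ and $l_t\ge\frac{t+1}2$. Also $l_t\sim t/2$.

Let $\varphi=f+h$, with $f$ quadratic, $0\preceq\mu\,\mathrm{Id}\preceq\nabla^2f\preceq L\,\mathrm{Id}$, and $h$ closed, proper and convex. The point $x^+=\operatorname{prox}_{h/L}(u-\nabla f(u)/L)$ satisfies the standard inequality

$$
\varphi(x^+)\le\varphi(v)+\tfrac{L-\mu}2\|v-u\|^2-\tfrac L2\|v-x^+\|^2\qquad\text{for all }v. \tag{2}
$$

Indeed, $x^+$ minimizes an $L$-strongly convex function lying between $\varphi$ and $\varphi+\frac{L-\mu}2\|\cdot-u\|^2$.

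We recall two Lasso tests for unit-norm atoms [1, Lemmata 2 and 3], with the dual variable multiplied by $\lambda$. Let $\lambda_*=\|D^Ty\|_\infty=d_*^Ty$, where $d_*\in\{\pm d_i\}$. Given $\theta\in\mathbb R^N$, let $v$ be the multiple of $\theta$ closest to $y$ subject to $\|D^Tv\|_\infty\le\lambda$. Atom $i$ is flagged when

$$
\begin{aligned}
\text{SAFE:}&\quad \lambda-|d_i^Ty|>\|y-v\|,\\
\text{DST3:}&\quad \lambda-|d_i^T(y-(\lambda_*-\lambda)d_*)|>\sqrt{\|y-v\|^2-(\lambda_*-\lambda)^2}.
\end{aligned}\tag{3}
$$

Our results hold whether the constraint on $v$ involves all atoms or only the surviving ones.

### A. The cost of deleting atoms

The general scheme of [1], applied to FISTA, reads as follows.

> **Algorithm 1: FISTA with dynamic screening [1].** Set $\bar x_0=\bar u_0=x_0$ and $\mathcal I_0=\emptyset$. For $t\ge1$:
>
> 1. Set $\theta_t=D\bar u_{t-1}-y$.
> 2. Set $x_t=\operatorname{prox}_{\lambda\Omega/L}(\bar u_{t-1}-D^T\theta_t/L)$ outside $\mathcal I_{t-1}$, and $x_t=0$ on $\mathcal I_{t-1}$.
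> 3. Set $u_t=x_t+\beta_t(x_t-\bar x_{t-1})$.
> 4. Run a test, for instance (3) with $\theta=\theta_t$. Add the flagged groups to $\mathcal I_{t-1}$ to form $\mathcal I_t$.
> 5. Obtain $\bar x_t,\bar u_t$ from $x_t,u_t$ by zeroing the coordinates in $\mathcal I_t$.

**Definition 1.** Iteration $t$ is *uphill* if $F(\bar x_t)>F(x_t)$.

**Theorem 1.**

*(a) For any problem (1) and any screening tests, if at most $m$ of the first $t$ iterations of Algorithm 1 are uphill, then*

$$\min_{1\le k\le t}\Delta(x_k)\le 4LR^2\,t^{-2/2^m}.$$

*If $m=0$, then $\Delta(x_t)\le2LR^2/(t+1)^2$.*

*(b) There is an absolute constant $c>0$ with the following property. For all $m,t\ge1$ and either test in (3), there are an initial point and a Lasso problem such that Algorithm 1 with $L=\|D\|^2$ has at most $m$ uphill iterations among the first $t$, and*

$$\min_{1\le k\le t}\Delta(x_k)\ge c\,LR^2\,t^{-2/2^m}.$$

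*The problem has $K=8m+9$ unit-norm atoms, $N=5m+9$, $\|y\|=1$, $\lambda<\lambda_*$ and a unique solution. For DST3, the ratio $\lambda/\lambda_*\in(0,1)$ can be prescribed.*

*Proof of (a).* Define

$$z_k=x_k+l_{k+1}(u_k-x_k),\qquad W_k=\tfrac2Ll_k^2\Delta(x_k)+\|z_k-\tilde x\|^2. \tag{4}$$

This is the potential of [2]. Define $\bar z_k,\bar W_k$ in the same way from $\bar x_k,\bar u_k$, so that $\bar W_0=R^2$. For $v=(1-1/l_k)\bar x_{k-1}+\tilde x/l_k$ we have

$$\bar u_{k-1}-v=(\bar z_{k-1}-\tilde x)/l_k,\qquad x_k-v=(z_k-\tilde x)/l_k.$$

Applying (2) on the surviving coordinates and using the convexity of $F$ gives $W_k\le\bar W_{k-1}$.

Zeroing flagged coordinates never increases the distance to $\tilde x$. So $\bar W_k\le W_k$ unless iteration $k$ is uphill. This proves the claim for $m=0$.

Let $B_k=\max_{j<k}\bar W_j$. Then $W_k\le B_k$. Since $x_k$ is a convex combination of $\bar x_{k-1}$ and $z_k$, induction gives $\|x_k-\tilde x\|^2\le B_k$. With $\tilde r=y-D\tilde x$, the optimality conditions yield

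$$\Delta(x)=\tfrac12\|D(x-\tilde x)\|^2+\sum_g\big(\lambda w_g\|x_{[g]}\|-\tilde r^TD_{[g]}x_{[g]}\big), \tag{5}$$

where each summand is nonnegative and vanishes if $x_{[g]}=0$. Hence $\Delta(\bar x_k)\le\Delta(x_k)+\frac L2B_k$, and $B_{k+1}\le(1+l_k^2)B_k$.

Write $\min_{1\le k\le t}\Delta(x_k)=\varepsilon LR^2/2$. We may assume this is positive, and $W_1\le R^2$ gives $\varepsilon\le1$. Put $b_k=B_k/(\varepsilon R^2)$. By (4), $l_k^2\le b_k$ for $k\le t$. Thus an uphill iteration at most squares $1+b_k$, and any other iteration leaves it unchanged. Since $1+b_1\le2/\varepsilon$,

$$t^2/4\le l_t^2\le b_t\le(2/\varepsilon)^{2^m}.$$

Therefore $\varepsilon/2\le(2/t)^{2/2^m}\le4t^{-2/2^m}$. ∎

Part (b) is proved in the Appendix. We note two consequences.

First, ISTA with any tests satisfies $\sum_{k\ge1}\Delta(x_k)\le LR^2/2$, by (2) with $v=\tilde x$. So one uphill step reduces the worst-case rate of FISTA's best iterate to that of ISTA, and two make it worse.

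Second, take $t=2^{2^m}$ in (b). The error stays above $cLR^2/4$ for $t$ iterations, although unscreened FISTA reaches this level within an absolute number of iterations. Conversely, (a) always applies with $m=K$. For any fixed, sufficiently small $\epsilon$, the worst-case number of iterations needed to reach $\Delta\le\epsilon LR^2$ is therefore $2^{2^{\Theta(K)}}$.

### B. Tests that are never uphill

Let $r=y-Dx$, and let $v$ satisfy $\|D_{[g]}^Tv\|\le\lambda w_g$ for all surviving groups. The RYU ball of [8] can be written as

$$\mathcal B(x,v)=\{\zeta:\ (\zeta-v)^T(\zeta-r)\le\lambda\Omega(x)-v^TDx\}.$$

It lies inside the Gap Safe sphere built from the same pair [8, Proposition 4.4].

**Lemma 2.** *Let $x$ be supported on the surviving groups. Obtain $\bar x$ by zeroing any collection of groups $g$ such that $\max_{\zeta\in\mathcal B(x,v)}\|D_{[g]}^T\zeta\|<\lambda w_g$. Then*

$$F(\bar x)\le F(x)-\tfrac12\|D(x-\bar x)\|^2.$$

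Consequently, Algorithm 1 keeps the FISTA bound, without any restart, when its test is the Gap Safe or RYU sphere test built at the current iterate $x_t$.

### C. Proposed general algorithm with merging

To handle arbitrary tests, we change what is done with the flagged atoms. Given the screened set $\mathcal I$ and the current iterate $x$, define

$$\mathcal S(\mathcal I,x)=\{v\in\mathbb R^K:\ v_{[\mathcal I]}\text{ is a multiple of }x_{[\mathcal I]}\}.$$

An orthonormal basis of this subspace consists of the coordinate vectors outside $\mathcal I$ and, if $x_{[\mathcal I]}\ne0$, the vector $s=x_{[\mathcal I]}/\|x_{[\mathcal I]}\|$. In this basis, the restriction of $F$ is again of the form (1). Its atoms are the surviving ones and one *merged atom* $Ds$, which forms a singleton group of weight $\Omega(s)$. Retaining an aggregate of discarded information is classical in bundle methods [13] and simplicial decomposition [14].

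As in [1], a first-order algorithm is an update $p$ acting on a state $(X,\theta,\alpha)$. The columns of $X$ are primal vectors, one of which is the iterate $x$. The vector $\theta$ is dual and $\alpha$ is a list of scalars.

> **Algorithm 2: Dynamic screening with merging.** Set $\mathcal I_0=\emptyset$ and $\mathcal S_0=\mathbb R^K$. For $t\ge1$:
>
> 1. Apply $p$ to the problem restricted to $\mathcal S_{t-1}$, obtaining $(X_t,\theta_t,\alpha_t)$.
> 2. Run any test and add the flagged groups to $\mathcal I_{t-1}$ to form $\mathcal I_t$.
> 3. Set $\mathcal S_t=\mathcal S(\mathcal I_t,x_t)$ and project the columns of $X_t$ orthogonally onto $\mathcal S_t$.

**Definition 2.** A *potential* is a function of $t$, $\Delta(x)$, $D(x-\tilde x)$, $\theta$, $\alpha$ and the Gram matrix $G=(X-\tilde x\mathbf 1^T)^T(X-\tilde x\mathbf 1^T)$ that is nondecreasing in $G$ for the semidefinite order.

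**Theorem 3.** *For arbitrary screening tests, step 3 of Algorithm 2 increases no potential.*

*Suppose that one application of $p$, from arbitrary primal variables, satisfies an upper bound on the new potential in terms of the old one, on every problem (1) with $\mu\,\mathrm{Id}\preceq D^TD\preceq L\,\mathrm{Id}$ (where $\mu=0$ is allowed). Then a full iteration of Algorithm 2 on such a problem satisfies the same bound. Every rate obtained by chaining these bounds therefore holds with the same constants.*

*If $p$ converges from every state on every problem (1), so does Algorithm 2.*

*Proof.* The subspace $\mathcal S_t$ contains $x_t$ and $\tilde x$. The orthogonal projector $\Pi$ onto it therefore fixes both, and the only argument of a potential that changes in step 3 is $G$. It becomes

$$(X-\tilde x\mathbf 1^T)^T\,\Pi\,(X-\tilde x\mathbf 1^T)\preceq G.$$

Let the columns of $E$ be the above basis of $\mathcal S_t$. The restricted problem has dictionary $DE$ and solution $E^T\tilde x$, and $\mu\,\mathrm{Id}\preceq E^TD^TDE\preceq L\,\mathrm{Id}$. So the bound for $p$ applies to it. All arguments of a potential have the same values in the restricted and original problems, which proves the second claim.

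Finally, $\mathcal I_{t-1}\subset\mathcal I_t$ and $x_t\in\mathcal S_{t-1}$ imply $\mathcal S_t\subset\mathcal S_{t-1}$. The subspaces eventually stabilize, and convergence follows as in [1]. ∎

#### Instances

*ISTA.* By (2) with $v=x_{t-1}$ and $v=\tilde x$, the potential $\frac{2t}L\Delta(x_t)+\|x_t-\tilde x\|^2$ is nonincreasing. Hence $\Delta(x_t)\le LR^2/(2t)$.

*FISTA.* With $X=[x,u]$, expression (4) is a nonincreasing potential. Hence $\Delta(x_t)\le2LR^2/(t+1)^2$, including on the problems of Theorem 1(b).

*Chambolle–Pock.* Take $\tau\sigma L\le1$ and order the update as

$$x^+=\operatorname{prox}_{\tau\lambda\Omega}(x-\tau D^T\theta),\qquad \theta^+=\frac{\theta+\sigma(D(2x^+-x)-y)}{1+\sigma}.$$

Let $\mathcal L(x,\theta)=\lambda\Omega(x)+\theta^T(Dx-y)-\frac12\|\theta\|^2$. For any $\theta'$, the nonnegative potential

$$V=\tfrac1{2\tau}\|x-\tilde x\|^2+\tfrac1{2\sigma}\|\theta-\theta'\|^2-(\theta-\theta')^TD(x-\tilde x)$$

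satisfies $V^+\le V-\mathcal L(x^+,\theta')+\mathcal L(\tilde x,\theta^+)$ [15]. Since $\mathcal L(\tilde x,\cdot)\le F(\tilde x)$, the usual ergodic bound $\mathcal L(\frac1t\sum_{k=1}^tx_k,\theta')-F(\tilde x)\le V_0/t$ is preserved.

### D. A turnkey instance

For FISTA, the coefficient of the merged atom need not be optimized. It can fade at a prescribed pace, and the step size then depends on the surviving atoms only. We use the usual momentum rule for varying steps (see, e.g., [16]).

> **Algorithm 3: FISTA with fading.** Set $z_0=x_0$, $\Lambda_0=0$ and $\mathcal I_0=\emptyset$. For $t\ge1$:
>
> 1. Choose a positive $L_t\ge\|D_{[\mathcal I_{t-1}^c]}\|^2$. Define $\Lambda_t>\Lambda_{t-1}$ by $L_t(\Lambda_t-\Lambda_{t-1})^2=\Lambda_t$, and set $\tau=1-\Lambda_{t-1}/\Lambda_t$.
> 2. Set $u=(1-\tau)x_{t-1}+\tau z_{t-1}$ and $\theta_t=Du-y$.
> 3. Set $x_t=\operatorname{prox}_{\lambda\Omega/L_t}(u-D^T\theta_t/L_t)$ outside $\mathcal I_{t-1}$, and $x_t=u$ on $\mathcal I_{t-1}$.
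> 4. Run any test to form $\mathcal I_t\supset\mathcal I_{t-1}$.
> 5. Set $z_t=x_{t-1}+(x_t-x_{t-1})/\tau$ outside $\mathcal I_t$, and $z_t=0$ on $\mathcal I_t$.

**Theorem 4.** *For any problem (1) and any screening tests, Algorithm 3 satisfies*

$$\Delta(x_t)\le\frac{2R^2}{\big(L_1^{-1/2}+\sum_{k=1}^tL_k^{-1/2}\big)^2}.$$

For $L_k\equiv L$ this is the FISTA bound. It is strictly smaller as soon as screening allows one $L_k$ to be lowered.

*Proof.* Let $v=(1-\tau)x_{t-1}+\tau\tilde x$. The vectors $u,v,x_t$ agree on $\mathcal I_{t-1}$, because $z_{t-1}$ and $\tilde x$ vanish there. So (2) applies on the remaining coordinates with constant $L_t$. We have $\|u-v\|=\tau\|z_{t-1}-\tilde x\|$, $\|x_t-v\|\ge\tau\|z_t-\tilde x\|$ and $L_t\Lambda_t\tau^2=1$. Therefore

$$2\Lambda_t\Delta(x_t)+\|z_t-\tilde x\|^2\le2\Lambda_{t-1}\Delta(x_{t-1})+\|z_{t-1}-\tilde x\|^2\le\dots\le R^2.$$

Finally, $\sqrt{\Lambda_1}=L_1^{-1/2}$ and $\sqrt{\Lambda_k}-\sqrt{\Lambda_{k-1}}\ge(\Lambda_k-\Lambda_{k-1})/(2\sqrt{\Lambda_k})=\frac12L_k^{-1/2}$. ∎

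### E. Computational complexity

Algorithms 2 and 3 use the screened block only through the vector $D_{[\mathcal I]}x_{[\mathcal I]}$ and the scalars $\Omega(x_{[\mathcal I]})$ and $\|x_{[\mathcal I]}\|$. An update rescales them. Absorbing a newly flagged atom costs $O(N)$ operations and happens once per atom. The coefficients at the time of flagging and the intervening scale factors take $O(K)$ storage and determine $x_{[\mathcal I]}$.

The overhead over deletion is thus $O(N)$ per iteration, plus the cost of one product with $D$ over the whole run. In Algorithm 3 the screened block can also be zeroed whenever this does not increase $F$, without affecting the proof.

## III. Discussion

Safety of a test is enough for convergence, but it does not protect the rate of FISTA. Each uphill step can halve the exponent, and merging removes this effect at the price of one atom.

Theorem 1(b) is a worst-case statement. Its instances depend on $m$ and $t$, use a warm start and a small $\lambda$, and have widely separated scales. It does not conflict with the speedups measured in [1], and we report no experiments.

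Theorem 3 covers guarantees proved by one-step potentials. Analyses that compare iterates far apart in time are outside its scope. We also leave open whether tests that can be stronger than the RYU test at $x_t$, such as Dynamic Sasvi, can slow down Algorithm 1.

## Appendix: Descent Property and Lower Bound

*Proof of Lemma 2.* Assume $\bar x\ne x$. Put $a=D(x-\bar x)$ and $\omega=\lambda\Omega(x-\bar x)$. The hypothesis gives $\zeta^Ta<\omega$ on $\mathcal B(x,v)$, which contains $r$.

Suppose $(r+a)^Ta>\omega$. Then $\zeta=r+ba$ satisfies $\zeta^Ta=\omega$ for some $b\in(0,1)$. By feasibility of $v$,

$$(\zeta-v)^T(\zeta-r)=b(\omega-v^Ta)\le\lambda\Omega(x)-v^TDx.$$

So $\zeta\in\mathcal B(x,v)$, a contradiction. Hence $(r+a)^Ta\le\omega$, and

$$F(\bar x)-F(x)=r^Ta+\tfrac12\|a\|^2-\omega\le-\tfrac12\|a\|^2.\qquad∎$$

The rest of the Appendix proves Theorem 1(b). We analyze a nonnegative least-squares model with an idealized test, then obtain the model as a limit of Lasso problems.

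#### Two facts about momentum

For a sequence $\sigma_t$, write $\hat\sigma_t=\sigma_t+\beta_t(\sigma_t-\sigma_{t-1})$ and $\hat\sigma_0=\sigma_0$.

**Lemma 5.** *If $\sigma_t=\hat\sigma_{t-1}+\phi_t$ for $t\ge1$, then $\sigma_t=\sigma_0+\sum_{s=1}^t\Gamma(t,s)\phi_s$, where*

$$\tfrac14\min(s,t-s+1)\le\Gamma(t,s)\le t-s+1,\qquad \sum_{s=1}^t\Gamma(t,s)\sim t^2/8.$$

*Proof.* The sequence $z_t=\sigma_{t-1}+l_t(\sigma_t-\sigma_{t-1})$, with $z_0=\sigma_0$, satisfies $z_t=z_{t-1}+l_t\phi_t$ and $l_t^2\sigma_t=l_{t-1}^2\sigma_{t-1}+l_tz_t$. Summing gives

$$\Gamma(t,s)=l_s(1-l_{s-1}^2/l_t^2).$$

With $d=l_t-l_{s-1}\ge(t-s+1)/2$, this is at least $l_sd/(l_s+d)\ge\frac12\min(l_s,d)$. The upper bound follows from $0\le\beta_t\le1$. The asymptotic formula follows from $l_t\sim t/2$. ∎

Linear convergence of FISTA under strong convexity is known [17]. We prove the form we need, which can be started at any iteration.

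**Lemma 6.** *In the setting of (2), let $\omega_{t+1}$ be the proximal gradient step from $\hat\omega_t$.*

*(i) The energy $\varphi(\omega_t)+\frac L2\|\omega_t-\omega_{t-1}\|^2$ is nonincreasing.*

*(ii) Suppose $\mu>0$ and $\min\varphi=\varphi(0)=0$. Let $\tau=\mu^2/(4L^2)$. Then $V_t=\varphi(\omega_t)+\frac L2\|\omega_t-(1-\tau)\omega_{t-1}\|^2$ satisfies $V_{t+1}\le(1-\tau/2)V_t$.*

*Proof.* For (i), take $v=\omega_t$ in (2).

For (ii), put $q=\mu/L$, $\zeta=\omega_t-(1-\tau)\omega_{t-1}$ and $b=\beta_t/(1-\tau)\in[0,2]$. Take $v=(1-\tau)\omega_t$, so that $\hat\omega_t-v=b\zeta+\tau(1-b)\omega_t$. Then

$$\|\hat\omega_t-v\|^2\le\frac{1+q}{(1-\tau)^2}\|\zeta\|^2+(1+1/q)\tau^2\|\omega_t\|^2.$$

Using (2) and $\|\omega_t\|^2\le2\varphi(\omega_t)/\mu$, we get

$$V_{t+1}\le\Big(1-\tau+\frac{\tau^2}{q^2}\Big)\varphi(\omega_t)+\frac{1-q^2}{(1-\tau)^2}\,\frac L2\|\zeta\|^2.$$

As $q^2=4\tau$, both factors are at most $1-\tau/2$. ∎

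#### The model

Let $C=10^4$, $T_0=0$ and $T_1\ge T_*$, where $T_*\ge 2C$ is a sufficiently large absolute constant. For $k\ge1$ set

$$T_{k+1}=\frac{T_k^2}{2C},\qquad\delta_k=\frac{2^{1-k}}{T_1T_k},\qquad\epsilon_k=\frac{24}{CT_k}.$$

Then $\delta_1=T_1^{-2}$, and

$$\delta_{k+1}=\frac{C\delta_k}{T_k},\qquad\delta_{k+1}T_{k+1}^2=\frac{\delta_kT_k^3}{4C},\qquad\delta_kT_k^2\le\frac{\delta_1}{\delta_k}. \tag{6}$$

Take orthonormal vectors $e_k,e_k'$ for $1\le k\le m+2$ and $o_k,b_k,b_k'$ for $1\le k\le m+1$. Define the unit vectors

$$f_k=(e_{k+1}+e'_{k+1}+\sqrt6\,o_k)/\sqrt8.$$

Each *level* $k=1,\dots,m+1$ has eight unit atoms $a_j$, each with a *margin* $\pi_j>0$.

| Type | Atoms | Margin | Initial coefficient of each |
|---|---|---|---|
| heavy | $(\pm4e_k-3f_k)/5$ | $4\delta_k/5$ | $4/5$ if $k=1$, else $0$ |
| light | $(\pm3e_k+4f_k)/5$ | $3\delta_k/5$ | $3/5$ if $k=1$, else $0$ |
| holder | $\pm e_k'$ | $\delta_k/2$ | $1$ if $k=1$, else $0$ |
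| clock | $\epsilon_kb_k\pm\sqrt{1-\epsilon_k^2}\,b_k'$ | $\delta_{k+1}/2$ | $\delta_{k+1}T_k^2/48$ |

The first three types are called *working* atoms. Deleting the heavy atoms of a level will excite the next level. The holders will keep the objective large, and the clocks will time the deletions.

Let $A$ be the matrix of atoms and $\xi_0$ the vector of initial coefficients. The clock coefficients equal $2^{1-k}C/(48T_1)$, so $\|\xi_0\|^2\le5$. The working atoms contribute $2\sum_k(e_ke_k^T+e_k'e_k'^T+f_kf_k^T)$ to $AA^T$. The projection of $f_k$ onto $\operatorname{span}(e_{k+1},e'_{k+1})$ has norm $\frac12$, so the largest eigenvalue of this sum is $3$. The clocks contribute orthogonal blocks of norm at most $2$. Hence $\|A\|^2=3$.

Let $\Phi(\xi)=\frac12\|A\xi\|^2+\pi^T\xi$. Call $\xi$ *calm* if every entry of $\nabla\Phi(\xi)$ is positive.

A *model run* is Algorithm 1 for minimizing $\Phi$ over $\xi\ge0$ with $L=3$, during $\bar t=\lfloor0.4T_{m+1}\rfloor$ iterations. On the surviving atoms,

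$$\xi_t=[\hat\xi_{t-1}-\nabla\Phi(\hat\xi_{t-1})/3]_+.$$

We write $\bar\xi_t$ and $\hat\xi_t$ for the iterate and the extrapolated point after deletion. With $\rho_t=\|A\hat\xi_{t-1}\|$, the deletions are required to obey three rules.

- **(R1)** An atom deleted at iteration $t$ has margin at least $\rho_t$.
- **(R2)** If $\hat\xi_{t-1}$ is calm, every atom of margin greater than $\rho_t$ belongs to $\mathcal I_t$.
- **(R3)** If $j\in\mathcal I_t$ and $\pi_i\ge\pi_j$, then $i\in\mathcal I_t$.

**Lemma 7.** *In every model run, $\Phi(\xi_t)\ge\delta_1/2$ for all $t\le\bar t$. There are at most $m$ iterations at which an atom is deleted and $\bar\xi_t$ is not calm.*

*Proof.* Statements about the run are understood for $t\le\bar t$. Constants in $O(\cdot)$ are absolute and do not depend on $T_*$.

**Step 1: the clocks.** The two clock atoms of level $k$ are orthogonal to all other atoms. Until they are deleted, their coefficients both equal $c_t$ times the initial value, where $c_0=1$ and

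$$c_t=\Big[\hat c_{t-1}-\frac8{T_k^2}\Big(1+\frac{48}{C^2}\hat c_{t-1}\Big)\Big]_+.$$

They contribute $\delta_k\hat c_tb_k$ to $A\hat\xi_t$. By induction, $c_t$ is nonincreasing and $|\hat c_t|\le1$. In particular, the entries of $\nabla\Phi$ on clock atoms are positive at all iterates and extrapolated points.

Lemma 5 applies until $c_t$ reaches zero, after which $c_t$ stays there. Also $48/C^2<10^{-6}$ and $|\hat c_t-c_t|\le9t/T_k^2$. For $T_*$ large we obtain

$$|\hat c_t-(1-t^2/T_k^2)|\le0.01\quad(t\le0.9T_k),\qquad c_t=\hat c_t=0\quad(t\ge2T_k). \tag{7}$$

While this clock survives, $\rho_t\ge0.63\delta_k$ for $t\le0.6T_k$, and $\rho_t\ge0.83\delta_k$ for $t\le0.4T_k$. Its own margin is below these values, so by (R1) it does survive these iterations. Thus

$$
\begin{aligned}
&\text{no atom of margin}\le0.6\delta_k\text{ is deleted at an iteration }t\le0.6T_k,\\
&\text{no atom of margin}\le0.8\delta_k\text{ is deleted at an iteration }t\le0.4T_k.
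\end{aligned}\tag{8}
$$

For $k\le m$, (8) at level $k+1$ shows that clock $k$ survives beyond iteration $2T_k$, when it is already at rest at zero. Clock $m+1$ survives the whole run. So (7) holds in the run regardless of deletions.

Call an iterate or extrapolated point *quiet* if its working atoms contribute $\sum_j(\psi_je_j+\psi_j'e_j')$ to $A\xi$, with $|\psi_j|,|\psi_j'|\le\delta_j/100$. A working atom of level $j$ then has correlation at most $4\delta_j/100$ with $A\xi$, which is less than its margin. So quiet points are calm.

Suppose that $\hat\xi_{t-1}$ is quiet, that the working atoms of levels below $k$ are deleted, and that $2T_{k-1}\le t-1\le0.9T_k$. Earlier clocks then vanish, and the terms of index greater than $k$ contribute at most $0.01\delta_k$. By (7),

$$\rho_t\le\big(1.04-(t-1)^2/T_k^2\big)\delta_k. \tag{9}$$

**Step 2: pairs.** Let $s_k$ be the first iteration that deletes a working atom of level $k$. Up to this deletion:

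- the working coefficients of all higher levels are zero;
- the heavy and light coefficients of level $k$ have the form $\frac45p^\pm$ and $\frac35p^\pm$.

Indeed, both properties hold initially. When they hold, these four atoms contribute $(p^+-p^-)e_k$ to $A\xi$. Hence $A\hat\xi$ is orthogonal to $f_k$ and to all working atoms of higher levels. The higher coefficients stay at zero, and the heavy and light gradient entries are $\frac45$ and $\frac35$ times $\pm e_k^TA\hat\xi+\delta_k$. So both properties persist.

Thus $(p^+,p^-)$ evolves like the coefficients of two atoms $\pm e_k$ of margin $\delta_k$. Call this pair $P_k$, and call the holder pair $Q_k$.

For either pair, the *height* $\sigma_t$ is the sum of its two coefficients and the *tilt* $\psi_t$ is their difference, both taken before the deletion at iteration $t$. The correlations cancel in the sum, so

$$\sigma_t=\hat\sigma_{t-1}-2\pi/3+\nu_t. \tag{10}$$

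Here $\pi\le\delta_k$ is the margin of the pair, and $\nu_t\ge0$ is the total amount added by taking positive parts.

**Step 3: the induction hypothesis.** We prove the following for $k=1,\dots,m+1$.

> **(H$_k$)** All working atoms of levels below $k$ are deleted by iteration $T_{k-1}$. For $0.55T_{k-1}\le t\le T_k$, each of $P_k,Q_k$ that has lost no atom before iteration $t$ satisfies
> $$\delta_1/\delta_k\le\sigma_t\le\delta_kT_k^4,\qquad|\psi_t|,|\hat\psi_t|\le\delta_k/100.$$

For $k=1$ the tilts are zero, and Lemma 5 gives $2\ge\sigma_t\ge2-\delta_1t^2\ge1$. Now assume (H$_k$) with $k\le m$.

If $s_k\ge t=\lfloor T_k/2\rfloor$, then $\hat\xi_{t-1}$ is quiet and (9) gives $\rho_t<0.8\delta_k$. By (R2) and (8),

$$0.4T_k<s_k\le0.5T_k.$$

By (R3) and (8), the working atoms deleted at $s=s_k$ are exactly the two heavy atoms of level $k$.

Let $M$ be the height of $P_k$ at iteration $s$. By (H$_k$) and (6),

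$$\max(1,\delta_kT_k^2)\le\delta_1/\delta_k\le M\le\delta_{k+1}T_k^5. \tag{11}$$

Equation (10) gives $\sigma_s-\sigma_{s-1}\ge-\delta_ks\ge-M/2$ for this pair. Hence $\sigma_{s-1}\le3M/2$ and $\hat\sigma_s\ge M/2$.

**Step 4: the next level rises.** After iteration $s$, consider six variables: the two light coefficients of level $k$, and the pairs $P_{k+1}$ and $Q_{k+1}$. They do not interact with $Q_k$ or the clocks. In this step and the next we follow this subsystem on $s\le t\le T_{k+1}$ *as if nothing further were deleted*.

Its energy at time $s$ is $O(M^2)$. By Lemma 6(i), its contribution to $A\xi_t$ and its increments remain $O(M)$. Let $\omega_t\in\mathbb R^4$ consist of the two light coefficients and the two tilts divided by $\sqrt2$. The contribution to $A\xi_t$ is $J\omega_t$, where

$$J=\big[(3e_k+4f_k)/5,\ \ (-3e_k+4f_k)/5,\ \ \sqrt2e_{k+1},\ \ \sqrt2e'_{k+1}\big].$$

The columns of $J$ are independent, $J^TJ$ does not depend on $k$, and $\|J\|^2\le\|A\|^2=3$. Hence $\|\omega_t\|=O(M)$.

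Just after the deletion,

$$e_{k+1}^TA\hat\xi_s=e_{k+1}'^TA\hat\xi_s\ge\frac{12}{25\sqrt8}\cdot\frac M2\ge\frac M{12}.$$

Both new pairs are at rest at zero up to time $s$. For each of them, the positive part therefore adds $\nu_{s+1}\ge M/36$. By (10) and Lemma 5, each height satisfies

$$\sigma_t\ge\frac M{144}\min(s,t-s)-\delta_{k+1}(t-s)^2\ge\frac M{150}\min(s,t-s). \tag{12}$$

The last inequality uses (6), (11) and $s>0.4T_k$: for $s<t\le T_{k+1}$,

$$\frac{\delta_{k+1}(t-s)^2}{\min(s,t-s)}\le\frac{\delta_{k+1}T_{k+1}^2}s\le\frac M{1.6C}.$$

For $t\ge0.55T_k$, (12) yields $\sigma_t\ge MT_k/3000\ge\delta_1/\delta_{k+1}$. The bound on increments and (11) yield

$$\sigma_t=O(\delta_{k+1}T_k^5T_{k+1}),$$

which is at most $\delta_{k+1}T_{k+1}^4$ for $T_*$ large, since $T_{k+1}^3=T_k^6/(2C)^3$. These are the height bounds in (H$_{k+1}$).

**Step 5: the residual dies out.** The tilts are $O(M)$. By (12), there is an absolute $t_0$ such that $\sigma_t>|\psi_t|$ for both pairs when $t\ge s+t_0$; we take $T_*$ large enough that $s\ge t_0$. All four coefficients are then positive, so taking positive parts has no effect on them.

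From then on, $\omega_t$ follows FISTA for the strongly convex function

$$\tfrac12\|J\omega\|^2+\tfrac35\delta_k(\omega(1)+\omega(2)),\qquad\omega(1),\omega(2)\ge0,$$

whose minimizer is $0$. Lemma 6(ii) gives $\|\omega_t\|=O(M\kappa^{t-s})$ for an absolute $\kappa<1$. By (11), for $T_*$ large,

$$\|\omega_t\|\le\delta_{k+1}/500\qquad(0.54T_k\le t\le T_{k+1}).$$

From one iteration later on, $\|\hat\omega_t\|\le3\delta_{k+1}/500$. This gives the tilt bounds in (H$_{k+1}$). Moreover, before the positive part is taken, each light coefficient is at most $\|\hat\omega_{t-1}\|-\delta_k/5<0$. So the light coefficients and their extrapolations are exactly zero for $t\ge0.55T_k$.

**Step 6: return to the run.** By (8), no atom of the subsystem is deleted up to iteration $0.6T_k$, and no atom of level $k+1$ is deleted up to $0.4T_{k+1}>T_k$. Deleting the light atoms of level $k$ after $0.6T_k$ changes nothing, by Step 5. So the run agrees with the subsystem on $s\le t\le T_{k+1}$ up to the deletion at $s_{k+1}$.

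At $t=\lfloor0.8T_k\rfloor$, the point $\hat\xi_{t-1}$ is quiet, by Step 5 and by (H$_k$) for $Q_k$. Then (9) gives $\rho_t<\delta_k/2$. By (R2), all working atoms of level $k$ are deleted by this time.

From then on, $Q_{k+1}$ is orthogonal to every other surviving atom. It therefore keeps following the trajectory of Steps 4 and 5 until its own deletion, even after $s_{k+1}$. This proves (H$_{k+1}$).

**Step 7: conclusion.** For $0.55T_{k-1}\le t\le0.6T_k$, the pair $Q_k$ is intact and contributes at least $(\delta_k/2)(\delta_1/\delta_k)=\delta_1/2$ to $\Phi(\xi_t)$. These intervals, for $k\le m+1$, cover the run.

By (R3), nothing is deleted before $s_1$. Every margin above $0.6\delta_k$ is at least $0.8\delta_k$, so by (R3) and (8) nothing is deleted in $(s_k,0.6T_k]$. For $0.6T_k<t<s_{k+1}$, the point $\bar\xi_t$ is quiet by (H$_k$) and Steps 5 and 6, hence calm. Finally, $s_{m+1}>\bar t$ by (8). Thus a deletion can leave a point that is not calm only at $s_1,\dots,s_m$. ∎

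#### From the model to the Lasso

*Proof of Theorem 1(b).* Given $m$ and $t$, take $T_1=T_*t^{1/2^m}$. Then

$$T_{m+1}=2C\big(T_1/(2C)\big)^{2^m}\ge2Ct,$$

so $\bar t\ge t$. The model is now fixed, and we let $\lambda\to0$. Constants in $O(\cdot)$ may now depend on the model.

For DST3, let $\lambda_*$ have the prescribed ratio to $\lambda$. For SAFE, let $\lambda_*=\lambda+\lambda^3$. Put $\chi=\lambda_*-\lambda$ and $\eta=\sqrt{1-\lambda_*^2}$. Add two further orthonormal directions $d_*$ and $n$, and define

$$y=\lambda_*d_*+\eta n,\qquad d_j=\gamma_jn+\sqrt{1-\gamma_j^2}\,a_j,\qquad\gamma_j=(\lambda-\lambda^2\pi_j)/\eta.$$

Let $A_\lambda=[d_j]_j$ and $D=[d_*,A_\lambda]$. The dimensions and normalizations are as stated. Also $A_\lambda\to A$ and $L=\|D\|^2\to3$.

The vector $\tilde r=y-\chi d_*$ satisfies $d_*^T\tilde r=\lambda$ and

$$d_j^T\tilde r=d_j^Ty=\lambda-\lambda^2\pi_j\in(0,\lambda).$$

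So $\|D^Ty\|_\infty=\lambda_*$, and $\tilde x=(\chi,0)$ is the unique solution. By (5), for $\xi\ge0$,

$$\Delta\big((\chi,\lambda^2\xi)\big)=\lambda^4\Phi_\lambda(\xi),\qquad\Phi_\lambda(\xi)=\tfrac12\|A_\lambda\xi\|^2+\pi^T\xi.$$

*The updates.* Start Algorithm 1 at $x_0=(\chi,\lambda^2\xi_0)$. The atom $d_*$ is never deleted and is orthogonal to the others, so its coefficient stays equal to $\chi$. Write $x_k=(\chi,\lambda^2\xi_k)$. For a surviving atom $j$, the number that is soft-thresholded at level $\lambda/L$ is

$$\lambda/L+\lambda^2\big(\hat\xi_{k-1}-\nabla\Phi_\lambda(\hat\xi_{k-1})/L\big)(j).$$

By induction on $k\le\bar t$, the vectors $\xi_k$ stay bounded as $\lambda\to0$, and this number is positive for small $\lambda$. Hence, on the surviving atoms,

$$\xi_k=[\hat\xi_{k-1}-\nabla\Phi_\lambda(\hat\xi_{k-1})/L]_+.$$

*The tests.* Let $\varrho_k$ be the right-hand side of the test (3) at iteration $k$. Either test flags $j$ exactly when $\lambda^2\pi_j>\varrho_k$. Put $h=\lambda^2A_\lambda\hat\xi_{k-1}$ and $r=-\theta_k=\tilde r-h$. For any $v$,

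$$\|y-v\|^2-\chi^2=\|\tilde r-v\|^2+2\chi(\lambda-d_*^Tv). \tag{13}$$

The vector $v$ used by the test has $d_*^Tv\le\lambda$. So $\varrho_k\ge\|\tilde r-v\|$ for DST3. For SAFE, the triangle inequality gives $\varrho_k\ge\|\tilde r-v\|-\lambda^3$. Since $v$ is a multiple of $r$ and $\tilde r=r+h$,

$$\|\tilde r-v\|\ge\operatorname{dist}(h,\mathbb Rr)\ge\|h\|-|h^Tr|/\|r\|.$$

Now $A_\lambda^T\tilde r=O(\lambda)$ gives $h^Tr=O(\lambda^3)$, and $\|r\|\to1$. For both tests, therefore,

$$\varrho_k/\lambda^2\ge\|A_\lambda\hat\xi_{k-1}\|-O(\lambda). \tag{14}$$

Suppose next that all entries of $\nabla\Phi_\lambda(\hat\xi_{k-1})$ are positive. Then $d_*^Tr=\lambda$, and $d_j^Tr=\lambda-\lambda^2\partial_j\Phi_\lambda(\hat\xi_{k-1})\in(0,\lambda)$ for every $j$ and small $\lambda$. So $r$ is a candidate for $v$, and $\|y-v\|\le\|y-r\|$. By (13) for DST3, and the triangle inequality for SAFE,

$$\varrho_k/\lambda^2\le\|A_\lambda\hat\xi_{k-1}\|+\lambda. \tag{15}$$

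*The limit.* There are finitely many possible sequences $(\mathcal I_k)_{k\le\bar t}$. Let $\lambda\to0$ along values for which this sequence is the same. The rescaled iterates then converge to those of the model recursion with these deletions. Rule (R1) follows from (14), rule (R2) from (15), and rule (R3) from the form of the test. So the limit is a model run, and Lemma 7 applies.

If the limiting $\bar\xi_k$ is calm, then $\nabla\Phi_\lambda(\bar\xi_k)$ has positive entries for small $\lambda$. Since $\xi_k-\bar\xi_k\ge0$, convexity gives $\Phi_\lambda(\xi_k)\ge\Phi_\lambda(\bar\xi_k)$, so iteration $k$ is not uphill. Iterations without deletion are not uphill either. Hence at most $m$ of the first $\bar t$ iterations are uphill.

Finally, for small $\lambda$ we have $LR^2\le4\cdot5\lambda^4$, and for all $k\le t$,

$$\Delta(x_k)\ge\frac{\lambda^4\delta_1}3\ge\frac{LR^2}{60\,T_*^2}\;t^{-2/2^m}.$$

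This proves the claim with $c=1/(60T_*^2)$. ∎
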